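# Stocked Guardrails: Dispatching to SRPT Servers Within an Additive Constant of Resource Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A load balancer sends each job, on arrival, to one of $k$ servers running Shortest-Remaining-Processing-Time (SRPT). Its natural benchmark is a single SRPT server with the same total speed. Grosof, Scully and Harchol-Balter showed that adding *guardrails* to a dispatching policy drives the ratio of the two mean response times to 1 in heavy traffic. They assume that job sizes are bounded or have a tail with upper Matuszewska index below $-2$. Their bound on the *difference* of the two means diverges.

We introduce *stocked guardrails*, which keep the difference bounded. We assume Poisson arrivals and known i.i.d. sizes that are bounded or have index below $-1$, so the variance may be infinite. The bound holds at every load $\rho\in[1-\frac1{4k},1)$. It depends on $k$, the size distribution and two policy parameters, but not on $\rho$. An arbitrary dispatching policy still routes the jobs below a size cutoff, subject to one guardrail constraint. For $k\ge2$ no policy makes the difference vanish, so the order of the bound is optimal.

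## 1 Introduction

Many computer systems place a load balancer in front of a group of servers. The balancer assigns each job to a server when it arrives, and the job stays there. If sizes are known and preemption is free, each server should run SRPT [11], and only the dispatching policy remains to be chosen.

No dispatching policy can beat a *pooled* system, in which one SRPT server has the combined speed of all $k$ servers. Write $\mathbf E[T]^{\mathrm{SRPT}}$ for the pooled mean response time. Grosof, Scully and Harchol-Balter [6] turn any dispatching policy P into a guarded policy G-P. Their main theorem says that $\mathbf E[T]^{\text{G-P/SRPT}}/\mathbf E[T]^{\mathrm{SRPT}}\to1$ as the load $\rho\to1$, under a condition slightly stronger than finite variance. Their proof gives

$$
\mathbf E[T]^{\text{G-P/SRPT}}-\mathbf E[T]^{\mathrm{SRPT}}
=O\!\left(\frac{\mathbf E[T]^{\mathrm{SRPT}}}{\sqrt{\ln\frac1{1-\rho}}}+\ln^2\frac1{1-\rho}\right).\tag{1}
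$$

For bounded sizes, the right side grows almost as fast as $1/(1-\rho)$. This leaves a question:

> As load approaches capacity, how much response time must be lost by committing each job to a server on arrival?

For fixed $k\ge2$ and a fixed size distribution that is bounded or has upper Matuszewska index below $-1$, we show that the answer is $\Theta(1)$.

The guardrails of [6] spread the jobs of every size evenly across the servers. Ours use the small jobs to keep $k-1$ servers occupied while the remaining server works on the large job that pooled SRPT would choose. This requires a stock of unfinished work, and holding that stock delays other jobs. The main difficulty is to keep the stock small while making it cheap to run out.

Our contributions are as follows:

- In Section 2, we define stocked guardrails.
- In Section 4, we replace the right side of (1) by a constant for the new policy, and weaken the index condition from $-2$ to $-1$. We also prove that a positive constant is unavoidable.
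- In Section 5, we discuss the information the policy needs and extend the upper bound to unequal server speeds.

Section 3 states the results precisely and compares them with earlier work.

## 2 Stocked Guardrails

### 2.1 What are Stocked Guardrails?

The servers are numbered $0,\dots,k-1$ and each has speed $1/k$. Let $X$ be the job size. The policy has two parameters: a *tightness* $g\ge1$ and a *share* $\phi\in[1-\frac1{2k},1)$.

A size cutoff divides jobs into *small* and *large*. It is chosen so that small jobs carry exactly a fraction $\phi$ of the load, with independent coin flips splitting any atom at the cutoff. We choose units so that the cutoff is 1. A large job of size exactly 1 counts as slightly larger than 1 in all comparisons, so "size at most 1" means "small".

The dispatcher maintains a *plan*, which is a schedule that the servers could follow. The servers actually run SRPT, which does at least as well. In the plan, each server processes only the work that has been *released* to it, in order of release. A small job is released on arrival. A large job is dispatched on arrival, but is released later and in pieces.

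The dispatcher stores the following, all initially zero or empty.

- The **counter** $G_i$ is the total work released to server $i$. The average counter is $\bar G$.
- The **stock** $L$ grows by the amount of every release and falls at rate 1 while positive.
- The **pool** holds large jobs. A pool job's *residual* is its unreleased work. The pool is sorted by increasing residual, with ties broken by arrival time.
- The **staging list** is a first-in-first-out list of large jobs that have left the pool but are not fully released. Their total unreleased work is $Q$.

Suppose that a small job of size $x$ is released together with at most $x/(k-1)$ units of large work. The large work is then at most a $1/k$ share of the total, so it cannot push any counter further above the average. We call this release of large work a *top-up*. Top-ups let us release large jobs in SRPT order, wherever those jobs were dispatched.

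### 2.2 Choosing the Stock Target

Let $y_j=2^{j^2}$ for $j\ge0$, and call the size interval $(y_j,y_{j+1}]$ *band $j$*. Its *owner* is server $j \bmod k$.

**Definition 1.** A *witness* for band $j$ is a pool job whose original size is in band $j$ and whose residual exceeds $y_j$. Band $j$ is *exposed* if it has no witness and some pool job has residual above $y_{j+1}$.

Let $\ell$ be the largest index of an exposed band, or 0 if there is none. The *target* is $M=(\ell+1)^3$. The system is *stocked* if $Q=0$ and either the pool is empty or $L\ge M$.

A witness is very likely to be at its band's owner, where it can serve as backup work. The target rises when such backups are missing.

### 2.3 Adding Stocked Guardrails to a Dispatching Policy

As in [6], a dispatching policy P is any rule that picks a server from a given nonempty set. Algorithm 1 defines its stocked version, SG-P.

> **Algorithm 1: SG-P**
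>
> **When a large job in band $j$ arrives:**
> 1. With probability $1/y_j$, dispatch it to a uniformly random server. Otherwise dispatch it to the owner of band $j$.
> 2. Put it in the pool and mark it *fresh*.
>
> **When a small job of size $x$ arrives:**
> 1. Let P choose a server from $\{i: G_i+x\le\bar G+g\}$. Dispatch and release the job.
> 2. *Top-up.* Release large work continuously until $x/(k-1)$ units have been released or the system is stocked. Take work from the head of the staging list if $Q>0$, and otherwise from the first pool job. A pool job whose residual is lowered to 1 moves to the staging list.
>
> **After either kind of arrival:** if the system is stocked, mark all pool jobs *old*. This instant is a *checkpoint*.
>
> **When $L$ falls to 0 (*rescue*):**
> 1. While some server has less than one unit of staged work and the pool has an old job, move the first old job to the staging list.
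> 2. If every server now has at least one unit of staged work, release the first unit staged for each server.

The set offered to P always contains a server with the least counter, since $x\le1\le g$. Time 0 also counts as a checkpoint.

### 2.4 Rescues

A rescue refills the stock without unbalancing the counters. Its cost is that it promotes whole jobs ahead of later and smaller arrivals. Three features limit this cost.

- When there are few jobs, band ownership lets a rescue find work for every server within a few bands.
- When there are many jobs of similar size, the randomly dispatched ones do the same.
- Fresh jobs are never promoted, because the stock has not yet had time to adjust to them.

## 3 Technical Summary

### 3.1 System Model

There are $k\ge2$ servers. Jobs arrive in a Poisson process of rate $\lambda$ with i.i.d. sizes $X>0$, known on arrival. Preemption is free. The load is $\rho=\lambda\mathbf E[X]<1$, and we vary $\lambda$ with $X$ and $k$ fixed. Write $\bar F(x)=\mathbf P(X>x)$.

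**Assumption 1.** There are constants $\alpha>1$, $K$ and $x_0$ such that $\bar F(\gamma x)\le K\gamma^{-\alpha}\bar F(x)$ for all $\gamma\ge1$ and $x\ge x_0$.

This holds if $X$ is bounded or its tail has upper Matuszewska index below $-1$ (Appendix A). It covers every distribution allowed in the main theorem of [6], and every Pareto distribution with tail exponent above 1.

Let $N(v)$ be the number of jobs present at time $v$, starting from an empty system. Since P need not be stationary, we define

$$
\mathbf E[T]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbf E[N(v)]\,dv .
$$

For a regenerative system, this is the usual mean response time by Little's law.

### 3.2 Theorem Overview

**Theorem 1.** Suppose Assumption 1 holds. There is a constant $C$, depending only on $X$, $k$ and $\phi$, such that for every dispatching policy P, every $g\ge1$ and every $\rho\in[1-\frac1{4k},1)$,

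$$
\mathbf E[T]^{\text{SG-P/SRPT}}\le\mathbf E[T]^{\mathrm{SRPT}}+Cg .
$$

Lower loads need no new policy. For $\rho<1-\frac1{4k}$, comparison with processor sharing shows that uniformly random dispatching has mean response time at most $k\mathbf E[X]/(1-\rho)\le4k^2\mathbf E[X]$.

The constant in Theorem 1 cannot be replaced by a vanishing term.

**Theorem 2.** For every $X$ with finite mean and every $k\ge2$, there is $c>0$ such that every joint dispatching and scheduling policy P$'$/S$'$ satisfies, at every load $\rho<1$,

$$
\mathbf E[T]^{\mathrm{P'/S'}}\ge\mathbf E[T]^{\mathrm{SRPT}}+c .
$$

This holds even if jobs may migrate between servers.

**Corollary 1.** Under the hypotheses of Theorem 1, $\mathbf E[T]^{\text{SG-P/SRPT}}\le\mathbf E[T]^{\mathrm{P'/S'}}+Cg$ for every P$'$/S$'$. Moreover, for fixed $g$ and $\phi$, as $\rho\to1$,

$$
\frac{\mathbf E[T]^{\text{SG-P/SRPT}}}{\mathbf E[T]^{\mathrm{SRPT}}}=1+\Theta\!\left(\frac1{\mathbf E[T]^{\mathrm{SRPT}}}\right)\longrightarrow1 .
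$$

For bounded sizes the relative error is thus $O(1-\rho)$, where (1) gives $O\big(1/\sqrt{\ln\frac1{1-\rho}}\big)$.

### 3.3 Relationship to Prior Work

The closest work is [6]. From it we take the model, the work counters, and the idea of restricting an arbitrary policy to a safe set of servers. Earlier, Avrahami and Azar [1] balanced size classes in a worst-case setting, and Down and Wu [4] did so for discrete size distributions in heavy traffic. Our theorem concerns a new policy and does not sharpen the analysis of G-P itself. We also leave only the small jobs to P, although their share $\phi$ can be arbitrarily close to 1.

Later work proves heavy-traffic optimality, in the sense of ratios, for dispatching to first-come-first-served servers [17] and for a class of generalized switches [18]. We know of no earlier load-independent additive bound for dispatching to SRPT servers with general sizes.

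With a central queue, where jobs may migrate, multiserver SRPT was shown to be heavy-traffic optimal under a tail condition in [5]. Scully, Grosof and Harchol-Balter [13] bound its additive gap to the pooled system by $O(k\log\frac1{1-\rho})$. Hong and Scully [8] extend that approach to renewal arrivals, and Grosof and Hurtado-Lange [7] show that multiserver SRPT can be strictly improved. For fixed $X$ and $k$ satisfying our assumptions, Theorem 1 has a better dependence on load than the bound of [13], and it uses no migration.

Two tools come from [13]: counting jobs by integrating relevant work, and decomposing mean relevant work into a pooled term and a remainder. Safety stocks are also an established idea. Bell and Williams [2] use a threshold to keep parallel servers busy, and Meyn [9] uses state-dependent stocks to obtain logarithmic gaps in several networks. Theorem 2 is a short complement in the spirit of the lower bounds of Wang and Grosof [16]. The new ingredients are the top-up and rescue mechanism, the target based on exposed bands, and Lemmas 3–6.

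## 4 Analysis of Stocked Policies

### 4.1 Preliminaries and Notation

Until Section 4.4 we assume the hypotheses of Theorem 1. The letters $C$ and $c$ denote positive constants that depend only on $X$, $k$ and $\phi$, and may change from line to line. Note that $\lambda$ lies between two such constants.

**Single-server SRPT.** Let

$$
u(s)=1-\lambda\mathbf E[X;X\le s],\qquad w(s)=\frac{\lambda\mathbf E[\min(X,s)^2]}{2u(s)} .
$$

We use two known results. First, on any arrival sequence, SRPT minimizes the number of jobs at a single server at every time, even among schedules that share the server [11, 14]. Second, in the pooled system, $w(s)$ is the steady-state mean work of jobs with remaining size at most $s$, and [12, 13]

$$
\lambda\mathbf E[T]^{\mathrm{SRPT}}=\int_0^\infty\frac{w(s)}{s^2}\,ds.\tag{2}
$$

We also use the compensation formula for Poisson arrivals, as in PASTA [15]. The expected sum of a nonnegative function of the pre-arrival state, taken over arrivals of a given type, equals their rate times the expected time integral of the function.

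**Relevant work.** For $s\in[1,\infty]$, let $Y_s$ be $L+Q$ plus the sum of all pool residuals that are at most $s$. In particular, $Y_1=L+Q$. Let $A_s(t)$ be the total size of jobs of size at most $s$ that arrive by time $t$.

We regard a rescue as moving a job in two steps. It lowers the residual continuously to 1, adding the removed work to $Q$, and then stages the last unit. With this convention,

$$
Y_s(t)=A_s(t)-t+J_s(t),\tag{3}
$$

where the *extra input* $J_s$ increases in three ways:

- at rate 1 while $L=0$, which we call *idling*;
- by the work taken from a pool job whose residual exceeds $s$;
- by a jump of size $s$ when a residual is lowered to $s$, which we call a *crossing* of $s$.

Let $J_s^{\mathrm f}$ be the *forced* part of $J_s$, due to idling and rescues. The rest is due to top-ups.

Top-ups and rescues take no time, but their steps are ordered. Integrals against $J_s$ follow this order, and at a crossing the integrand takes its value just before the crossing. For a horizon $t$, which we omit from the notation, define

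$$
\Delta(s)=\frac1{u(s)\,t}\,\mathbf E\int_0^tY_s\,dJ_s .
$$

**Four facts about the algorithm.**

**(F1)** Jobs that remain in the pool never change order. Between events, at most one pool job has original size above $s$ and residual at most $s$. Both claims hold because a top-up lowers only the first job, and a rescue removes every job it touches.

**(F2)** Let the *history* consist of the arrivals so far and the servers of the large jobs that have left the pool. Given the history, the servers of the pool jobs are independent, with the laws specified in Algorithm 1. Indeed, the residuals, the staging list and $L$ evolve without consulting the server of any pool job, so we may draw that server when the job leaves the pool. The counters and P affect only where small jobs go.

**(F3)** During idling the pool has no old job. Idling starts at time 0 or after a rescue has exhausted the old jobs, and a system with $L=0$ and a nonempty pool is not stocked.

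**(F4)** Put $\beta=k/(k-1)$. For $\tau=0$ or an arrival time $\tau$, let

$$
\sigma_\tau=\sup\{v\ge0:\ \beta(A_1(\tau+v)-A_1(\tau))\le v\}.
$$

Suppose a rescue or idling occurs at time $\tau+v$, with no checkpoint in $(\tau,\tau+v]$. Every small job that arrived in between had a full top-up, so a job of size $x$ caused a total release of $\beta x$. Let $R$ be the total released strictly between $\tau$ and $\tau+v$. Since the stock has run out, $L(\tau)+R\le v$. Therefore

$$
v\le\sigma_\tau,\qquad L(\tau)\le\sigma_\tau,\qquad R\le\sigma_\tau .\tag{4}
$$

The variable $\sigma_\tau$ depends only on the small arrivals after $\tau$. The process $\beta A_1$ has mean rate $\beta\phi\rho\ge(k-\frac34)/(k-1)>1$. A Chernoff bound, uniform in $\rho$, gives for integers $n\ge0$

$$
\mathbf P(\sigma_\tau>n)\le\sum_{m\ge n}\mathbf P\big(\beta A_1(m)\le m+1\big)\le Ce^{-cn}.\tag{5}
$$

### 4.2 Bounding Response Time: Key Steps

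The guardrail makes the released work behave like the work at one fast server. This bounds the number of jobs in terms of relevant work.

**Lemma 1.** Under SG-P/SRPT,

$$
\mathbf E\int_0^tN\,dv\le\mathbf E\int_0^t\left(\int_1^\infty\frac{Y_s}{s^2}\,ds+(1+\lambda)Y_1\right)dv+Cgt .
$$

Mean relevant work exceeds its pooled value by at most $\Delta(s)$.

**Lemma 2.** For $1\le s<\infty$, $\ \frac1t\,\mathbf E\int_0^tY_s\,dv\le w(s)+\Delta(s)$.

It remains to bound $\int_1^\infty\Delta(s)s^{-2}\,ds$, and we begin with the forced input. For $z\ge1$, take the shortest prefix of the pool that contains at least $z$ units of residual work for every server, or the whole pool if there is no such prefix. Let $\Gamma(z)$ be its total residual.

**Lemma 3.** At a checkpoint, for every $z\ge M$, $\ \mathbf E[\Gamma(z)^4\mid\text{history}]\le\exp(Cz^{2/3})$.

This growth is slower than the decay in (5), so rescues and idling contribute only a constant to $\Delta(s)$.

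**Lemma 4.** There is $t_0$, which may depend on $\rho$, such that for all $t\ge t_0$ and $1\le s<\infty$,

$$
\mathbf E[J_s(t)]\le2u(s)t\qquad\text{and}\qquad\mathbf E\int_0^tY_s\,dJ_s^{\mathrm f}\le Cu(s)t .
$$

When a top-up adds to $J_s$, the relevant work is at most the target. So we need high bands to be rarely exposed, where rarity is measured by $J_s$. Let $\eta_j=K(y_j/y_{j+1})^{\alpha-1}$, which decreases geometrically in $j$.

**Lemma 5.** Let $j\ge1$ satisfy $y_j\ge x_0$ and $\eta_j\le\frac12$. For $t\ge t_0$ and $1\le s\le y_j$,

$$
\mathbf E\int_0^t\mathbf 1\{\text{band }j\text{ exposed}\}\,dJ_s\le Cu(s)t\left(\eta_j+\frac{\Delta(y_j)}{y_j}\right).
$$

The right side involves $\Delta$, but with a coefficient small enough to absorb.

**Lemma 6.** For $t\ge t_0$ and $1\le s<\infty$, $\ \Delta(s)\le C(1+\ln s)^{3/2}$.

### 4.3 Bounding Response Time: Proofs

#### 4.3.1 Proof of Lemma 1

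We first show that $G_i-\bar G\le g$ for all $i$ after every event. A rescue raises all counters equally. Consider a small job of size $x$ with a top-up of size $p\le x/(k-1)$. The average rises by $(x+p)/k\ge p$. So $G_i-\bar G$ rises by at most $x$ at the server chosen by P, which the safe set allows, and does not rise elsewhere.

The differences $G_i-\bar G$ sum to zero, so they lie in $[-(k-1)g,\,g]$. Over any time interval, $G_i$ therefore grows by at most $kg$ more than $\bar G$ does.

Let $Z_i$ be the released but unprocessed work at server $i$ in the plan. It is the workload of a queue with input $G_i$ and speed $1/k$. Likewise, $L/k$ is the workload of a queue with input $\bar G$ and speed $1/k$. A workload is the supremum, over intervals ending now, of input minus capacity. Hence

$$
Z_i\le L/k+kg .
$$

Each server runs SRPT, so $N$ is at most the number of jobs unfinished in the plan. These jobs are of three kinds.

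- *Pool jobs.* Since $r\int_r^\infty s^{-2}ds=1$, their number is at most $\int_1^\infty Y_ss^{-2}\,ds$.
- *Other large jobs.* Each had at least one unit of work staged, and each server processes these staged portions in order. So at each server, all but at most one of these jobs have their staged portion entirely unprocessed. Their number is at most $k+Q+\sum_iZ_i\le Y_1+k+k^2g$.
- *Small jobs.* One arriving at time $\tau$ at server $i$ finishes within time $kZ_i(\tau)\le L(\tau^-)+2+k^2g$. By compensation, small jobs contribute at most $\lambda\mathbf E\int_0^t(Y_1+2+k^2g)\,dv$ to $\mathbf E\int_0^tN\,dv$.

Adding the three contributions proves the lemma. ∎

#### 4.3.2 Proof of Lemma 2

By (3),

$$
0\le Y_s(t)^2=\sum_{\text{arrivals of size }x\le s}(2xY_s^-+x^2)-2\int_0^tY_s\,dv+2\int_0^tY_s\,dJ_s+s^2n_s ,
$$

where $Y_s^-$ is the value just before the arrival and $n_s$ counts the crossings of $s$. Only jobs larger than $s$ cross $s$, and each does so at most once, so $\mathbf E[n_s]\le\lambda\bar F(s)t$. Also $\mathbf E\int_0^tY_s\,dv$ is finite, because $Y_s\le A_\infty(t)$. Taking expectations gives

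$$
2u(s)\,\mathbf E\int_0^tY_s\,dv\le\lambda t\,\mathbf E[\min(X,s)^2]+2u(s)t\,\Delta(s).\qquad∎
$$

#### 4.3.3 Proof of Lemma 3

Condition on the history and use (F2). Let $j_0$ be the least integer above $\ell$ with $y_{j_0}\ge z$. Since $z\ge(\ell+1)^3$, we have $j_0\le Cz^{1/3}$. Put $d=17k$. We claim that

$$
\mathbf P\big(\Gamma(z)>y_n^4\big)\le Cy_{n-d}^{-17}\qquad\text{for all }n\ge j_0+d.\tag{6}
$$

Write $y=y_n$. The jobs with residual at most $y$ form a prefix of the pool. Let $V$ be their total residual.

*Case 1: $V\le y^4$.* If no residual exceeds $y$, then $\Gamma(z)\le V$. Otherwise each of the bands $n-d,\dots,n-1$ has a witness, because none of them is exposed. These witnesses have residuals in $(z,y]$, so $\Gamma(z)\le V$ if every server holds one of them.

Each server owns 17 of these bands. Each witness is independently away from its owner with probability at most $1/y_{n-d}$. So some server holds no witness with probability at most $ky_{n-d}^{-17}$.

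*Case 2: $V>y^4$.* More than $y^3$ jobs have residual at most $y$, and the first $y^3$ of them have total residual at most $y^4$. Split these into $y$ groups of $y^2$ jobs. By (F1), all but at most one have original size at most $y$, and each such job is at any given server with probability at least $1/(ky)$.

Residuals are at least 1. So if every group meets every server, each server has at least $y\ge z$ units of work in this prefix. This fails with probability at most $ky\exp(-(y^2-1)/(ky))\le Cy^{-17}$.

This proves (6). Since $y_n=2^{n^2}$,

$$
\mathbf E[\Gamma(z)^4]\le y_{j_0+d}^{16}+C\sum_{n\ge d}y_{n+1}^{16}\,y_{n-d}^{-17}\le2^{16(j_0+d)^2}+C\le\exp(Cz^{2/3}).\qquad∎
$$

#### 4.3.4 Proof of Lemma 4

**Step 1: one epoch.** An *epoch* runs from a checkpoint $\tau$ to the next checkpoint, or forever if there is none. We show that for $s\in[1,\infty]$,

$$
\mathbf E\left[\int_{\text{epoch}}Y_s\,dJ_s^{\mathrm f}\ \middle|\ \text{history at }\tau\right]\le\frac C{(1+Y_s(\tau))^2}.\tag{7}
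$$

We have $Q(\tau)=0$, and the old jobs of the epoch are exactly the pool jobs at $\tau$. Write $\sigma=\sigma_\tau$. Let $\Pi$ be the prefix of the pool at $\tau$ that defines $\Gamma=\Gamma(\sigma+1)$.

We claim that up to and including any rescue or idling moment in the epoch, no old job outside $\Pi$ is touched. This is trivial if $\Pi$ is the whole pool. Otherwise, consider the first moment at which such a job is touched. By (F1), all of $\Pi$ has left the pool. The set $\Pi$ held at least $\sigma+1$ units for each server, and by (4) at most $\sigma$ units have been released since $\tau$. So every server has at least one unit staged. In that state neither a rescue nor a top-up touches the pool, a contradiction.

A job adds to $J_s$ at most its residual at $\tau$, and by (4) the idling lasts at most $\sigma$. So the forced input in the epoch is at most $\Gamma+\sigma$.

At a moment of forced input, either a rescue is moving a job of $\Pi$ whose residual at $\tau$ exceeded $s$, or by (F3) every old job has left the pool. In both cases, $\Pi$ contains every old job whose residual at $\tau$ was at most $s$. This has two consequences.

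- By (4), $Y_s(\tau)\le\sigma+\Gamma$.
- Since $L=0$, the current value of $Y_s$ is at most $\Gamma+B$, where $B$ is the large work arriving in $(\tau,\tau+\sigma]$.

Forced input also requires $\sigma\ge L(\tau)$, by (4). Hence

$$
\int_{\text{epoch}}Y_s\,dJ^{\mathrm f}_s\le(\Gamma+\sigma)(\Gamma+B)\left(\frac{1+\sigma+\Gamma}{1+Y_s(\tau)}\right)^2\mathbf 1\{\sigma\ge L(\tau)\}.
$$

Given the history, the future small arrivals, the future large arrivals and the servers of the old jobs are independent. In particular, the conditional mean of $B$ given $\sigma$ and $\Gamma$ is at most $\sigma$.

The system is stocked at $\tau$. So on $\{\sigma\ge L(\tau)\}$, either $\Gamma=0$ or $\sigma+1\ge M$. Lemma 3 and (5) now give, conditionally on the history,

$$
\mathbf E\big[(1+\sigma+\Gamma)^4;\ \sigma\ge L(\tau)\big]\le C\,\mathbf E\big[(1+\sigma)^4+e^{C(1+\sigma)^{2/3}}\big]\le C .
$$

This proves (7).

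Every checkpoint after time 0 is an arrival instant, and $Y_s(\tau)\ge Y_s(\tau^-)$. Summing (7) over the checkpoints in $[0,t]$ and using compensation,

$$
\mathbf E\int_0^tY_s\,dJ_s^{\mathrm f}\le C+C\,\mathbf E\int_0^t\frac{dv}{(1+Y_s)^2}.\tag{8}
$$

**Step 2: total extra input.** Let $U(t)$ be the workload of the pooled system. Apply (3) with $s=\infty$, starting from the last time at which $Y_\infty\le\sqrt t$. This gives

$$
Y_\infty(t)\le\sqrt t+U(t)+\frac1{\sqrt t}\int_0^tY_\infty\,dJ_\infty .
$$

All of $J_\infty$ is idling, so by (8) the last term has mean $O(\sqrt t)$. Also $\mathbf E[U(t)]=o(t)$, because $U(t)/t$ tends to 0 almost surely and is bounded by the uniformly integrable $A_\infty(t)/t$. Thus $\mathbf E[Y_\infty(t)]=o(t)$.

Choose $t_0\ge1/(1-\rho)$ so that $\mathbf E[Y_\infty(t)]\le(1-\rho)t$ for $t\ge t_0$. Since $u(s)\ge1-\rho$, equation (3) gives

$$
\mathbf E[J_s(t)]=u(s)t+\mathbf E[Y_s(t)]\le2u(s)t .
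$$

**Step 3: time spent near zero.** We track $\ln(1+Y_s)$ along (3). Extra input raises it by at most the amount of that input. For arrivals we use $\ln(1+a)\le a$, improved to $a-a^2/6$ for small jobs, where $a\le1$. Taking expectations,

$$
0\le\mathbf E\ln(1+Y_s(t))\le\mathbf E[J_s(t)]-u(s)\,\mathbf E\!\int_0^t\!\frac{dv}{1+Y_s}-\frac{\lambda\mathbf E[X^2;X\le1]}6\,\mathbf E\!\int_0^t\!\frac{dv}{(1+Y_s)^2}.
$$

So the last integral has mean at most $Cu(s)t$. Substituting into (8) and using $u(s)t\ge1$ completes the proof. ∎

#### 4.3.5 Proof of Lemma 5

Write $y=y_j$, $y'=y_{j+1}$, $\eta=\eta_j$ and $\delta=\Delta(y)/y$. We may assume that $\delta<\infty$. We may also assume that $\bar F(y')>0$, since otherwise the band is never exposed.

Let $\nu$ be the arrival rate of band $j$. Assumption 1 and (15) in Appendix A, together with $\lambda\mathbf E[X;X>y]\le u(y)$, give

$$
\lambda\bar F(y')\le2\eta\nu,\qquad\lambda\mathbf E[X;X>y']\le\eta\,u(y),\qquad y\nu\le u(y).\tag{9}
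$$

Let $\mathcal D$ be the condition that band $j$ has no witness, and $\mathcal E\subseteq\mathcal D$ the condition that it is exposed. For either condition $\mathcal H$, split the part of $[0,t]$ on which it holds into maximal *stretches*. A stretch may start or end inside a top-up or rescue. When the last witness crosses $y$, the stretch starts just after the jump.

Write $|\mathcal H|$ for the total duration of the stretches and $J_r[\mathcal H]$ for the extra input during them. For $1\le r\le y$, summing (3) over the stretches and using compensation gives

$$
\mathbf E\sum_{\text{ends}}Y_r-\mathbf E\sum_{\text{starts}}Y_r=\mathbf E J_r[\mathcal H]-u(r)\,\mathbf E|\mathcal H| .\tag{10}
$$

The estimates below show that the sums over starts have finite means, so all terms are finite.

**Step 1: reduction to level $y$.** Apply (10) to $\mathcal E$, first with $r=s$ and then with $r=y$. Since $0\le Y_s\le Y_y$ and $u(s)\ge u(y)$,

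$$
\frac{\mathbf EJ_s[\mathcal E]}{u(s)}\le\mathbf E|\mathcal E|+\frac{\mathbf E\sum_{\text{ends}}Y_y}{u(y)}=\frac{\mathbf EJ_y[\mathcal E]+\mathbf E\sum_{\text{starts}}Y_y}{u(y)} .
$$

It suffices to bound both terms of the last numerator by $Cu(y)t(\eta+\delta)$.

**Step 2: extra input during exposure.** On $\mathcal E$, every pool job with residual above $y$ has original size above $y'$. Each such job adds at most its size to $J_y$.

If the system idles on $\mathcal E$, then by (F3) the pool has a fresh job of size above $y'$. If that job arrived at $\tau$, then by (4) the idling occurs in $(\tau,\tau+\sigma_\tau]$. By (5) and (9),

$$
\mathbf EJ_y[\mathcal E]\le\lambda t\,\mathbf E[X;X>y']+C\lambda t\bar F(y')\le C\eta\,u(y)t.\tag{11}
$$

A stretch of $\mathcal E$ starts in one of two ways: a job larger than $y'$ arrives during $\mathcal D$, or the last witness crosses $y$. To treat these, let $H$ be the sum, over all crossings of $y$ in $[0,t]$, of the value of $Y_y$ just before the crossing. Each crossing has mass $y$ under $J_y$, so

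$$
\mathbf E[H]\le u(y)t\,\delta .\tag{12}
$$

**Step 3: starts caused by arrivals.** A stretch of $\mathcal D$ starts either at time 0, when $Y_y=0$, or after a crossing of $y$. The starting values of $Y_y$ therefore sum to at most $H+J_y(t)$. Every band-$j$ arrival during $\mathcal D$ ends a stretch. By (10), (12) and Lemma 4,

$$
\nu\,\mathbf E\int_0^tY_y\mathbf 1_{\mathcal D}\,dv\le\mathbf E[H]+2\mathbf E[J_y(t)]\le u(y)t(4+\delta).
$$

Jobs larger than $y'$ arrive at rate at most $2\eta\nu$. So the starts of $\mathcal E$ that they cause contribute at most $2\eta\,u(y)t(4+\delta)$ to $\mathbf E\sum_{\text{starts}}Y_y$.

**Step 4: starts caused by crossings.** If $Y_y>2y$ at such a start, then $Y_y$ is at most twice its value before the crossing. These starts contribute at most $2\mathbf E[H]$. Call the other starts caused by crossings *low*. Each contributes at most $2y$, so we need only count them.

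Consider a low start at time $\tau$, and follow its stretch past $t$ if necessary. Let $\theta$ be the first $v$ with

$$
v-\big(A_y(\tau+v)-A_y(\tau)\big)=3y .
$$

This is a busy period started by work $3y$, so $\mathbf E[\theta]=3y/u(y)$. Band-$j$ arrivals are independent of $A_y$. By Jensen's inequality and (9), the conditional probability that none occurs in $(\tau,\tau+\theta]$ is

$$
\mathbf E[e^{-\nu\theta}]\ge e^{-3y\nu/u(y)}\ge e^{-3}.
$$

On this event, either the stretch ends with a crossing of $y'$, or it lasts until $\tau+\theta$. In the second case, (3) and $Y_y\ge0$ show that $J_y$ grows by at least $y$ during the stretch.

Call a stretch *paid* if it ends with a crossing of $y'$ or if $J_y$ grows by at least $y$ during it. We have shown that the expected number of low starts in $[0,t]$ is at most $e^3$ times the expected number of paid stretches starting in $[0,t]$.

Let $n'$ be the number of jobs larger than $y'$ that arrive by time $t$. Among the stretches that have ended by $t$, at most $n'+J_y[\mathcal E]/y$ are paid. At most one stretch is still open at $t$, and only if $n'\ge1$. So the low starts contribute at most

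$$
2e^3\big(\mathbf EJ_y[\mathcal E]+2y\,\mathbf E[n']\big)\le C\eta\,u(y)t,
$$

by (9) and (11). Steps 2–4 give the bounds required in Step 1. ∎

#### 4.3.6 Proof of Lemma 6

Suppose that a top-up adds to $J_s$. Then the system is not stocked, $Q=0$, and the first pool job has residual above $s$. So $Y_s=L\le M$. With Lemma 4, this gives

$$
\Delta(s)\le C+\frac1{u(s)t}\,\mathbf E\int_0^tM\,dJ_s .\tag{13}
$$

Let $D=\sup_{s\ge1}\Delta(s)/\sqrt s$. We first check that $D$ is finite for each fixed $\rho$ and $t\ge t_0$. On $[0,t]$,

$$
J_s\le t+A_\infty(t)\qquad\text{and}\qquad M\le\Big(1+\sqrt{\log_2(1+A_\infty(t))}\Big)^3 .
$$

The product of these bounds has finite mean, because $\mathbf E[X^p]<\infty$ for some $p>1$. Since $u(s)\ge1-\rho$, (13) shows that $D<\infty$.

Let $C_1$ be the constant of Lemma 5. Choose $j_*$, depending only on $X$, $k$ and $\phi$, so that Lemma 5 applies to every $j\ge j_*$ and

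$$
C_1\sum_{j\ge j_*}(j+1)^3y_j^{-1/2}\le\tfrac12 .
$$

Given $s$, let $n=\max\{j_*,\lceil\sqrt{\log_2s}\,\rceil\}$, so that $y_n\ge s$. By Definition 1,

$$
M\le(n+1)^3+\sum_{j\ge n}(j+1)^3\,\mathbf 1\{\text{band }j\text{ exposed}\}.
$$

Substituting into (13) and applying Lemmas 4 and 5,

$$
\Delta(s)\le C+2(n+1)^3+C_1\sum_{j\ge n}(j+1)^3\big(\eta_j+Dy_j^{-1/2}\big)\le C(1+\ln s)^{3/2}+\frac D2 .\tag{14}
$$

Dividing by $\sqrt s$ and taking the supremum gives $D\le C+D/2$. So $D$ is bounded by a constant, and (14) proves the lemma. ∎

#### 4.3.7 Proof of Theorem 1

For $t\ge t_0$, Lemmas 1 and 2 give

$$
\frac1t\,\mathbf E\int_0^tN\,dv\le\int_1^\infty\frac{w(s)}{s^2}\,ds+\int_1^\infty\frac{\Delta(s)}{s^2}\,ds+(1+\lambda)\big(w(1)+\Delta(1)\big)+Cg .
$$

By (2), the first term is at most $\lambda\mathbf E[T]^{\mathrm{SRPT}}$. By Lemma 6, the second term and $\Delta(1)$ are at most $C$. Finally, $u(1)=1-\phi\rho\ge1-\phi$, so $w(1)\le C$. Divide by $\lambda$ and let $t\to\infty$. ∎

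### 4.4 Optimality of Stocked Policies

**Proof of Theorem 2.** Assume that $\mathbf E[T]^{\mathrm{P'/S'}}<\infty$, and give the pooled system the same arrivals. At a fixed time, let $S_n$ be the sum of all but the $n$ largest remaining sizes.

Pooled SRPT has the smaller $S_n$ for every $n$, as in [14]. To see this, let one fast server imitate P$'$/S$'$ up to that time. Then stop the arrivals and let it finish by SRPT. It needs time $S_n$ to get down to $n$ jobs, and pooled SRPT never has more jobs than it does.

Summing over the remaining sizes $r$, we have for any $s>0$

$$
\sum\min(r,s)=\min_n\,(ns+S_n)\qquad\text{and}\qquad N=\frac1s\sum\min(r,s)+\Psi,
$$

where $\Psi=\sum(1-r/s)^+$. Hence, at all times,

$$
N-N^{\mathrm{SRPT}}\ge\Psi-\Psi^{\mathrm{SRPT}} .
$$

For $r\le s$ we have $1-r/s=\int_r^sr\,a^{-2}\,da$. So the long-run mean of $\Psi^{\mathrm{SRPT}}$ is $\int_0^sw(a)a^{-2}\,da\le\lambda s/(2u(s))$.

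Under P$'$/S$'$, no job is served faster than rate $1/k$. Each completed job of size above $s$ therefore contributes at least $ks/2$ to $\int\Psi\,dv$. The expected number of such jobs by time $t$ is at least $\lambda\bar F(s)t-\mathbf E[N(t)]$. Since the mean response time is finite, $\mathbf E[N(t)]/t\to0$ along some sequence of times. Taking limits along that sequence,

$$
\mathbf E[T]^{\mathrm{P'/S'}}-\mathbf E[T]^{\mathrm{SRPT}}\ge\frac s2\left(k\bar F(s)-\frac1{u(s)}\right)\ge\frac s2\left(k\bar F(s)-\frac{\mathbf E[X]}{\mathbf E[X;X>s]}\right).
$$

The last bracket does not depend on $\rho$ and tends to $k-1>0$ as $s\to0$. Fixing a small $s$ gives $c$. ∎

**Proof of Corollary 1.** Given Theorems 1 and 2, we need only show that $\mathbf E[T]^{\mathrm{SRPT}}\to\infty$. Growth rates are studied in [10], but divergence follows directly from (2).

If $X$ is bounded, the range of $s$ above its maximum contributes at least $c/(1-\rho)$. If $X$ is unbounded, then for $s\ge x_0$, (16) gives

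$$
\liminf_{\rho\to1}\frac{w(s)}{s^2}\ge\frac{\bar F(s)}{2\mathbf E[X;X>s]}\ge\frac cs ,
$$

and Fatou's lemma applies. ∎

## 5 Practical Considerations

### 5.1 Information Needed by the Dispatcher

The dispatcher computes the plan from the arrivals and its own decisions. It needs no messages from the servers unless P does. The servers run ordinary SRPT and never see the plan.

The size distribution enters the policy only through the cutoff. The same policy works at every load covered by Theorem 1, whereas the rank width in [6] is tuned to $\rho$.

### 5.2 Heterogeneous Server Speeds

Suppose the speeds $\mu_i>0$ sum to 1, and let $\mu=\min_i\mu_i$ and $G=\sum_iG_i$. Take $\phi\in[1-\mu/2,1)$ and $\rho\in[1-\mu/4,1)$, and make three changes:

- offer P the servers with $G_i+x\le\mu_iG+g$;
- limit each top-up to $x\mu/(1-\mu)$;
- in the second step of a rescue, release $\mu_i$ units for server $i$.

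A top-up of size $p$ now satisfies $p\le\mu_i(x+p)$ for all $i$. The proof of Lemma 1 then gives $G_i\le\mu_iG+g$ and $Z_i\le\mu_iL+kg$, and a small job finishes within time $L+kg/\mu$.

Fact (F4) holds with $\beta=1/(1-\mu)$, because $\beta\phi\rho\ge(1-3\mu/4)/(1-\mu)>1$. The speeds enter nowhere else. So Theorem 1 holds in this load range, with $C$ also depending on the speeds.

## 6 Conclusion

For a fixed number $k\ge2$ of servers and a size distribution that is bounded or has upper Matuszewska index below $-1$, the optimal dispatching system loses $\Theta(1)$ in mean response time relative to pooled SRPT as $\rho\to1$. Stocked guardrails attain this order while leaving most of the load to an arbitrary dispatching policy.

The constant produced by our proof is very large, and we make no claim about performance at moderate loads. We also leave open whether a bounded gap is achievable for every size distribution with finite mean.

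## Appendix A: Matuszewska Index

The *upper Matuszewska index* of a positive function $f$ is the infimum of those $a$ for which there is a constant $K$ with the following property. For every $\Lambda>1$, $f(\gamma x)/f(x)\le K(1+o(1))\gamma^a$ as $x\to\infty$, uniformly in $\gamma\in[1,\Lambda]$.

If the index is below $a$, then there are $K$ and $x_0$ such that $f(\gamma x)\le K\gamma^af(x)$ for all $\gamma\ge1$ and $x\ge x_0$ [3, Proposition 2.2.1]. So a tail with index below $-1$ satisfies Assumption 1. A bounded $X$ satisfies it with $x_0$ equal to its maximum.

Under Assumption 1, $\mathbf E[X^p]<\infty$ for $1\le p<\alpha$. Moreover, $\mathbf E[X;X>x]=x\bar F(x)+\int_x^\infty\bar F(v)\,dv$. So for $x\ge x_0$ and $\gamma\ge1$,

$$
\mathbf E[X;X>\gamma x]=\gamma x\bar F(\gamma x)+\gamma\int_x^\infty\bar F(\gamma v)\,dv\le K\gamma^{1-\alpha}\,\mathbf E[X;X>x],\tag{15}
$$

$$
\mathbf E[X;X>x]\le\Big(1+\frac K{\alpha-1}\Big)\,x\bar F(x).\tag{16}
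$$
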